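\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{Constrained Tracking of Euler--Lagrange Systems Through a Torque Deficit: The Exact Cost of an Unknown Constant Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feasibility conditions for constrained tracking of Euler--Lagrange (E--L) systems usually require the input envelope to exceed the worst-case load at every instant. We ask how much spare torque is needed afterwards if a time-varying envelope falls below that load for a while. We give an optimization-free controller that uses only bounds on the plant, and an offline integral condition under which it meets time-varying state and input constraints through such deficits. The condition multiplies each deficit by the Kantorovich constant $(k_1+k_2)/(2\sqrt{k_1k_2})$ of the inertia bounds. With two or more degrees of freedom, this constant cannot be lowered by any deterministic sampled-data or continuous causal controller. For these controllers and dimensions we also find the minimax momentum error in closed form, assuming a constant unknown inertia, zero initial error, exact measurements, and that each deficit is repaid before the next begins. The formula gives a necessary and sufficient condition for recovery and measures exactly how much earlier learning can help. In particular, some envelopes can be met for each constant inertia when it is known, but by no such adaptive controller.
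\end{abstract}

\section{Introduction}
\subsection{Motivation}
A drive that overheats, or shares its supply with other loads, may be derated for a known period. The torque available in that period can be smaller than the largest load acting on the mechanism. We call such a period a \emph{deficit}, and a period with torque to spare a \emph{surplus}. During a deficit the error may grow whatever the controller does, so the state envelopes have to open. The designer needs to know in advance how far to open them and when they may close again.

\subsection{State of the Art: Constrained Control with Sufficient Torque}
Ghosh and Bhasin \cite{source} study uncertain E--L systems with prescribed time-varying bounds on the Euclidean norms of position, velocity and torque. They combine a barrier Lyapunov function with a saturated adaptive law and give an offline feasibility condition. That condition is pointwise in time and implies that the input envelope always exceeds the disturbance bound. Saturated funnel control \cite{hopfe} and the input-constrained prescribed performance control of \cite{das} likewise assume a large enough saturation level. Other designs respond to saturation by widening the funnel \cite{berger} or moving the reference \cite{fotiadis} online, so that the specification is no longer fixed beforehand.

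\subsection{What if the input envelope drops below the load?}
The time-varying input envelope of \cite{source} makes it natural to allow deficits. For a known constant inertia the answer is simple. Momentum is the integral of torque, so each unit of missing impulse is repaid by one unit of spare impulse. One might expect the same for an unknown constant inertia, since a controller with exact measurements can adapt arbitrarily fast. We show that this is false in two or more dimensions. The load can keep two mirror-image inertia matrices indistinguishable, and no torque opposes both of their momenta at full strength.

\subsection{State of the Art: Loss of Authority and Minimax Adaptation}
The closest work on deficits is by Dong, Guo and Berger \cite{dong}. For multivariable systems with uncertain, possibly nonsymmetric input gain, they give integral conditions under which a projected radial feedback keeps its error bounds during a loss of actuation and recovers afterwards. These conditions are sufficient and concern one feedback structure. Their exact input threshold is for a scalar plant with constant actuator effectiveness.

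Exact values of adaptive control games are known in a few discrete-time settings without input bounds. Rantzer \cite{rantzer} solves a quadratic game for fully actuated systems. Ho \cite{ho} finds the minimax peak for a scalar system with an unknown pole and leaves higher dimensions open. We know of no earlier exact value for a multivariable plant with unknown inertia and hard bounds on input and disturbance.

\subsection{Contribution}
\begin{enumerate}
\item For E--L systems with configuration-dependent inertia, we give an optimization-free controller and a sufficient feasibility condition that permits any number of deficits (Theorem~\ref{thm:el}).
\item For a constant unknown inertia, zero initial error and exact measurements, we bound the momentum error by an explicit function $L(t)$. If $n\ge2$ and each deficit is repaid before the next begins, $L(t)$ is the minimax value over the causal controllers of Definition~\ref{def:ctrl} (Theorem~\ref{thm:exact}). This decides exactly when the error can be made arbitrarily small again (Corollary~\ref{cor:recovery}).
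\item For $n\ge2$, we prove that the Kantorovich constant in Theorem~\ref{thm:el} is optimal over the same controllers (Corollary~\ref{cor:sharp}). Radial feedback does not attain it (Remark~\ref{rem:radial}).
\end{enumerate}

\subsection{Notation}
Vector norms are Euclidean and matrix norms are induced. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Relations involving time derivatives hold almost everywhere. For $0<k_1\le k_2$, let
\begin{gather}
\cM\triangleq\{M=M^\top\in\R^{n\times n}\mid k_1I\preceq M\preceq k_2I\},\nonumber\\
\bar k\triangleq\frac{k_1+k_2}{2},\quad
s_0\triangleq\frac{k_2-k_1}{k_2+k_1},\quad
K\triangleq\frac{k_1+k_2}{2\sqrt{k_1k_2}}.
\end{gather}
Then $K=(1-s_0^2)^{-1/2}$, and $\|M/\bar k-I\|\le s_0$ on $\cM$.

\section{Problem Formulation}
We use the plant class of \cite{source},
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d, \label{plant}
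\end{equation}
with $q(t),\tau(t)\in\R^n$. The unknown function $M$ is $C^1$, the unknown functions $V_m,G_r,F_d$ are locally Lipschitz, and $d$ is measurable with $\|d\|\le\bar d$. Both $q$ and $\dot q$ are measured. The bound $\bar d$ and the nonnegative constants below are known.

\begin{property}\label{p1}
$M(q)\in\cM$ for all $q$.
\end{property}
\begin{property}\label{p2}
$\|V_m\|\le k_v\|\dot q\|$, $\|G_r\|\le k_g$, and $\|F_d\|\le k_{f_1}+k_{f_2}\|\dot q\|$.
\end{property}
\begin{property}\label{p3}
$\dot M-2V_m$ is skew-symmetric. Hence $\dot M=V_m+V_m^\top$ and $\|\dot M\|\le2k_v\|\dot q\|$.
\end{property}

Given a reference $q_d$, put $e\triangleq q-q_d$. One controller has to meet the following constraints for all these plants and disturbances.

\vspace{0.2cm}
\noindent\textbf{State constraints:}
\begin{equation}
\|e(t)\|<\phi_e(t),\quad \|\dot e(t)\|<\phi_{\dot e}(t)\qquad\forall t\ge0. \label{state}
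\end{equation}
They imply $\|q\|<\phi_e+\|q_d\|$ and $\|\dot q\|<\phi_{\dot q}\triangleq\phi_{\dot e}+\|\dot q_d\|$.

\vspace{0.2cm}
\noindent\textbf{Input constraint:} Writing $U$ for the envelope called $\phi_\tau$ in \cite{source},
\begin{equation}
\|\tau(t)\|\le U(t)\qquad\forall t\ge0. \label{input}
\end{equation}

\begin{assumption}\label{ass}
The reference is $C^2$ with bounded $\dot q_d$. The three envelopes are positive, $\phi_e$ is $C^1$, $\phi_{\dot e}$ is continuous and bounded, and $U$ is Lipschitz and bounded. Also $\|e(0)\|<\phi_e(0)$.
\end{assumption}

\section{Proposed Methodology}
\subsection{Constraint Transformation}
Fix $\alpha\ge0$, let $r\triangleq\dot e+\alpha e$, and let $\phi_r$ be a continuous function with
\begin{equation}
0<\phi_r\le\min\{\dot\phi_e+\alpha\phi_e,\ \phi_{\dot e}-\alpha\phi_e\}. \label{phir}
\end{equation}
The following conversion is essentially \cite[Lemma 1]{source}.

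\begin{lemma}\label{lem:conv}
Under Assumption~\ref{ass}, if $\|r\|<\phi_r$ on $[0,t^\star)$, then the inequalities in \eqref{state} hold on $[0,t^\star)$.
\end{lemma}
\begin{proof}
We have $\frac{d}{dt}\|e\|\le\|r\|-\alpha\|e\|$. By \eqref{phir}, $\frac{d}{dt}(\phi_e-\|e\|)\ge-\alpha(\phi_e-\|e\|)$, so $\phi_e-\|e\|$ stays positive. Then $\|\dot e\|\le\|r\|+\alpha\|e\|<\phi_{\dot e}$.
\end{proof}

\subsection{Error Dynamics}
From \eqref{plant},
\begin{equation}
M\dot r=\tau+w, \label{err}
\end{equation}
with the load $w\triangleq d-V_m\dot q-G_r-F_d-M(\ddot q_d-\alpha\dot e)$. While \eqref{state} holds, $\|w\|\le\Psi$, where
\begin{align}
\Psi\triangleq{}&\bar d+k_v\phi_{\dot q}^2+k_g+k_{f_1}+k_{f_2}\phi_{\dot q}\nonumber\\
&+k_2(\|\ddot q_d\|+\alpha\phi_{\dot e}).
\end{align}
We will use the following fact twice. For $p,v\in\R^n$ and $0\le s<1$,
\begin{equation}
\|p-v\|\le s\|v\|\ \Longrightarrow\ v^\top p\ge\sqrt{1-s^2}\,\|v\|\|p\|. \label{angle}
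\end{equation}
Indeed, squaring gives $2v^\top p\ge\|p\|^2+(1-s^2)\|v\|^2$. For a unit vector $u$ and $M\in\cM$, the choice $v=u$, $p=Mu/\bar k$, $s=s_0$ gives a classical form of the Kantorovich inequality \cite{gustafson},
\begin{equation}
\|Mu\|\le K\,u^\top Mu. \label{kant}
\end{equation}

\subsection{Saturated Control Design for Torque Deficits}
Let $D\ge0$ be a bounded Lipschitz function, which will bound the load, and put $\delta\triangleq D-U$. Thus $\delta_+$ is the deficit and $\delta_-$ the surplus. The controller has a state $z\in\R^n$ and one parameter $\gamma\in(0,1]$. Define
\begin{gather*}
\epsilon\triangleq\gamma^3,\qquad \sigma\triangleq r-z,\qquad y\triangleq\|\sigma\|/\epsilon,\\
u\triangleq\sigma/\|\sigma\|,\qquad \zeta\triangleq z/\max\{\|z\|,\epsilon\},
\end{gather*}
where $u$ is any unit vector if $\sigma=0$. The control and update laws are
\begin{subequations}\label{ctrl}
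\begin{gather}
\tau=-\frac{U\sigma}{\max\{\|\sigma\|,\gamma\epsilon\}},\\
\dot z=\lambda u-\mu\zeta,\qquad z(0)=r(0),\\
\lambda\triangleq\frac{\delta_+(y-1)_+}{\gamma k_1},\qquad
\mu\triangleq\frac{\delta_-(1-y)_+}{\gamma k_1}.
\end{gather}
\end{subequations}
Both $\tau$ and $\dot z$ are globally Lipschitz in $(r,z)$, and \eqref{input} holds by construction.

In a deficit, $r$ drags $z$ behind it, so the torque opposes the recent motion of the error. In a surplus, $z$ returns along a straight line to the origin and slows down if $r$ falls behind. The first mode is a regularized play operator \cite{kp}. The use of an auxiliary error to absorb saturation is familiar from \cite{karason}, and the initialization $\sigma(0)=0$ from integral sliding modes \cite{utkin}.

\begin{lemma}\label{lem:play}
Let $\eta>0$ and $\ell\ge0$. There is $\gamma_0>0$, depending only on $\eta,\ell,k_1,k_2$ and on the suprema and Lipschitz constants of $U$ and $D$, with the following property. Let \eqref{err} and \eqref{ctrl} hold on $[0,t^\star)$ with $\gamma\le\gamma_0$, where $M(t)\in\cM$ is Lipschitz and
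\begin{equation}
\|\dot M\|\le\ell,\qquad \|w\|+2\epsilon\ell\sqrt{k_2/k_1}\le D. \label{wbound}
\end{equation}
Let $Z,B\ge0$ be locally absolutely continuous.
\begin{enumerate}
\item[(a)] If $Z(0)\ge\|r(0)\|$ and $\dot Z\ge\delta_+/k_1-\delta_-/k_2+\eta$, then $\|r\|\le Z+\eta/2$.
\item[(b)] If $B(0)\ge\|M(0)r(0)\|$ and $\dot B\ge K\delta_+-\delta_-+\|\dot M\|\|r\|+\eta$, then $\|Mr\|\le B+k_1\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The letter $C$ denotes constants that depend only on the listed data.

\textit{Step 1 (bound on $\sigma$):} Let $E\triangleq\frac12\sigma^\top M\sigma$. If $y\le4\sqrt{k_2/k_1}$, then \eqref{wbound} gives $\sigma^\top w+\frac12\sigma^\top\dot M\sigma\le D\|\sigma\|$, and so
\begin{equation}
\frac{\dot E}{\epsilon}\le y\big(\delta-\lambda u^\top Mu+\mu\|M\zeta\|\big)+Uy\Big(1-\frac y\gamma\Big)_+. \label{Edot}
\end{equation}
Suppose $2k_2\epsilon^2<E<8k_2\epsilon^2$. Then $2<y<4\sqrt{k_2/k_1}$, hence $\mu=0$, $\lambda u^\top Mu\ge\delta_+$ and $\dot E\le0$. Since $E(0)=0$, we obtain $E\le2k_2\epsilon^2$ and $y\le2\sqrt{k_2/k_1}$ throughout. Thus \eqref{Edot} always holds. Its last term is at most $C\gamma$.

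\textit{Step 2 (a storage function):} Set
\[
(N,\omega_1,\omega_2,W)\triangleq
\begin{cases}(I,1/k_1,1/k_2,Z)&\text{for (a)},\\(M,K,1,B)&\text{for (b)}.\end{cases}
\]
In both cases $\|Nu\|\le\omega_1u^\top Mu$, by \eqref{kant} in case (b), and $\|N\zeta\|\ge\omega_2\|M\zeta\|$. Define
\begin{gather*}
\omega\triangleq\omega_1+(\omega_2-\omega_1)\min\{1,\delta_-/\gamma^2\},\\
V\triangleq\|Nz\|+\omega E/\epsilon.
\end{gather*}
By Step 1, $|V-\|Nr\||\le C\epsilon$ and $|\dot\omega|E/\epsilon\le C\epsilon/\gamma^2=C\gamma$. Where $\|z\|>\epsilon$, the vectors $N\zeta$ and $Nz$ have the same direction, so
\[
\dot V\le H+\|\dot N\|\|r\|+C\gamma,
\]
with
\begin{align*}
H\triangleq{}&\omega_1\lambda u^\top Mu-\omega_2\mu\|M\zeta\|\\
&+\omega y\big(\delta-\lambda u^\top Mu+\mu\|M\zeta\|\big).
\end{align*}

\textit{Step 3 (bound on $H$):} Let $\|z\|>\epsilon$. We use $x(1-x/\gamma)\le\gamma/4$ and $u^\top Mu\ge k_1$, $\|M\zeta\|\ge k_1$. If $\delta\ge0$, then $\mu=0$, $\omega=\omega_1$ and
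\[
H=\omega_1\big[\delta+(y-1)(\delta-\lambda u^\top Mu)\big]\le\omega_1\delta(1+\gamma/4).
\]
If $\delta\le-\gamma^2$, then $\lambda=0$, $\omega=\omega_2$ and
\begin{align*}
H&=\omega_2\big[-\delta_-+(1-y)(\delta_--\mu\|M\zeta\|)\big]\\
&\le-\omega_2\delta_-(1-\gamma/4).
\end{align*}
If $-\gamma^2<\delta<0$, then $\lambda=0$ and $\mu\le\gamma/k_1$, so $H\le C\gamma$. In all three cases $H\le\omega_1\delta_+-\omega_2\delta_-+C\gamma$.

\textit{Step 4 (comparison):} For small $\gamma$, Steps 2 and 3 give $\dot V\le\dot W$ wherever $\|z\|>\epsilon$. Wherever $\|z\|\le\epsilon$ we have $V-W\le V\le C\epsilon$, and initially $V\le W$. Hence $\|Nr\|\le W+C\epsilon$ on $[0,t^\star)$. Both claims follow for small $\gamma$.
\end{proof}

\subsection{Feasibility Condition}
\begin{theorem}\label{thm:el}
Let Properties~\ref{p1}--\ref{p3}, Assumption~\ref{ass} and \eqref{phir} hold, together with the following condition.

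\noindent\textbf{F:} There are $\eta>0$, a bounded Lipschitz function $D\ge\Psi+\eta$, and locally absolutely continuous $Z,B\ge0$ with $Z(0)\ge\|r(0)\|$ and $B(0)\ge k_2\|r(0)\|$ such that, on $[0,\infty)$,
\begin{subequations}\label{F}
\begin{align}
\dot Z&\ge\delta_+/k_1-\delta_-/k_2+\eta, \label{FZ}\\
\dot B&\ge K\delta_+-\delta_-+2k_v\phi_{\dot q}\phi_r+\eta, \label{FB}\\
\phi_r&\ge\min\{Z,B/k_1\}+\eta. \label{Fphi}
\end{align}
\end{subequations}
Then there is $\gamma_0>0$, the same for all plants and disturbances in the class, such that for $\gamma\le\gamma_0$ the solution of \eqref{plant}, \eqref{ctrl} is global and satisfies \eqref{state} and \eqref{input}. The signals $\dot q,z,\tau$ are bounded, and so is $q$ if $q_d$ and $\phi_e$ are.
\end{theorem}
\begin{proof}
By \eqref{Fphi}, $\|r(0)\|<\phi_r(0)$. Let $[0,t^\star)$ be the largest interval on which the solution exists and $\|r\|<\phi_r$. On it, Lemma~\ref{lem:conv} gives \eqref{state}. Hence $\|w\|\le D-\eta$ and $\|\dot M\|\le2k_v\phi_{\dot q}\le\ell\triangleq2k_v\sup\phi_{\dot q}$, so \eqref{wbound} holds for small $\gamma$. Lemma~\ref{lem:play} and $\|Mr\|\ge k_1\|r\|$ give
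\[
\|r\|\le\min\{Z,B/k_1\}+\eta/2\le\phi_r-\eta/2.
\]
Step 1 of that lemma also bounds $z-r$. If $t^\star$ were finite, $(q,\dot q,z)$ would be bounded on $[0,t^\star)$, and the solution would continue past $t^\star$ with $\|r\|<\phi_r$. Therefore $t^\star=\infty$. Boundedness follows from \eqref{state} and $\phi_r\le\phi_{\dot e}$.
\end{proof}

\begin{remark}\label{rem:check}
Condition F is checked offline by integration. The least nonnegative $W$ with $W(0)\ge W_0\ge0$ and $\dot W\ge f$ is
\[
W(t)=\max\Big\{W_0+\int_0^tf,\ \max_{0\le t_0\le t}\int_{t_0}^tf\Big\}.
\]
One computes $Z$ and $B$ in this way and tests \eqref{Fphi}. For a $C^1$ envelope, $Z=\phi_r-\eta$ satisfies \eqref{FZ} whenever $U\ge D+k_2(\eta-\dot\phi_r)_+$. This is a pointwise condition of the kind used in \cite{source}.
\end{remark}

\section{The Exact Cost of an Unknown Inertia}
To see what is unavoidable in condition F, we now solve the problem
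\begin{equation}
\begin{gathered}
M\dot r=\tau+w,\qquad r(0)=0,\\
\|\tau(t)\|\le U(t),\qquad\|w(t)\|\le D(t)
\end{gathered}\label{core}
\end{equation}
on $[0,T]$. Here $M\in\cM$ is constant and unknown, and $U,D$ are known, continuous and positive. This is \eqref{plant} with $V_m$, $G_r$, $F_d$, $q_d$ and $\alpha$ equal to zero, so $r=\dot q$ and $w=d$.

\begin{definition}\label{def:ctrl}
A \emph{controller} $\cC$ assigns to each Lipschitz path $r$ with $r(0)=0$ a measurable input $\cC[r]$ of norm at most $U$, subject to two conditions.
\begin{enumerate}
\item[(a)] The input on $[0,t]$ depends only on the path on $[0,t]$.
\item[(b)] There is a partition of $[0,T]$ into finitely many intervals such that, on each of them and for each fixed history before it, uniform convergence of paths implies weak $L^2$ convergence of inputs.
\end{enumerate}
A \emph{trajectory} of $\cC$ is a pair $(M,r)$ with $M\in\cM$ and $\|M\dot r-\cC[r]\|\le D$.
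\end{definition}

This covers dynamic feedback that depends continuously on the measured path. It also covers all deterministic sampled-data laws with fixed sampling times, including those with discontinuous updates, unlimited memory and exact knowledge of past accelerations. It excludes algebraic loops through the present acceleration.

The minimax momentum error is
\[
J(t)\triangleq\inf_{\cC}\ \sup_{(M,r)}\|Mr(t)\|,
\]
with the supremum over trajectories of $\cC$. For $0\le s<1$ write $c\triangleq\sqrt{1-s^2}$ and
\begin{equation}
g[U,D,s]\triangleq\begin{cases}\sqrt{D^2-s^2U^2}-cU,&U\le D,\\ D-U,&U\ge D.\end{cases}\label{g}
\end{equation}
This function is continuous. For $U\le D$ it is the nonnegative root of
\begin{equation}
g^2+2cUg+U^2=D^2. \label{root}
\end{equation}
Finally, define
\begin{gather}
s(t)\triangleq\min\Big\{s_0,\ \min_{0\le t'\le t}\frac{D(t')}{U(t')}\Big\}, \label{s}\\
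g(t)\triangleq g[U(t),D(t),s(t)],\quad
L(t)\triangleq\max_{0\le t_0\le t}\int_{t_0}^tg. \label{L}
\end{gather}
We prepare the upper and lower bounds separately. Both use the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}: a correspondence from a nonempty compact convex subset of a normed space into itself, with closed graph and nonempty convex values, has a fixed point.

\subsection{Learning During a Surplus}
\begin{definition}
A continuous map $b\colon\R^n\to\R^n$ is an \emph{inverse model of accuracy $s$} for $M$ if $\|Mb(v)-v\|\le s\|v\|$ for all $v$.
\end{definition}
The map $b(v)=v/\bar k$ has accuracy $s_0$ for every $M\in\cM$.

\begin{lemma}\label{lem:probe}
Let $U,D$ be constants with $D/U<s<1$. In an arbitrarily short time, a fixed piecewise constant input produces data that determine an inverse model of accuracy $s$ for the plant's inertia.
\end{lemma}
\begin{proof}
Cover the unit sphere by finitely many open balls of radius $s-D/U$ centered at unit vectors $u_j$. Let $\{\beta_j\}$ be a subordinate continuous partition of unity. Apply each input $Uu_j$ for a short time, and let $a_j$ be the mean of $\dot r$ over that time. Then $\|Ma_j-Uu_j\|\le D$. For unit $v$ put $b(v)\triangleq\sum_j\beta_j(v)a_j/U$, so that
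\[
\|Mb(v)-v\|\le\sum_j\beta_j(v)\Big(\frac DU+\|u_j-v\|\Big)\le s.
\]
Extend $b$ by positive homogeneity.
\end{proof}

\subsection{Optimal Control During a Deficit}
Ideally the torque would point against $v$ whenever the acceleration equals $b(v)$. That is an algebraic loop. The next lemma obtains the same performance from past samples. It uses the quadratic potential of Blackwell approachability and regret matching \cite{blackwell,hart}, with a fixed point in place of randomization, as in deterministic calibration \cite{kakade}.

\begin{lemma}\label{lem:deficit}
Fix constants $0<U\le D$, $0\le s<1$ and $\eta>0$, and an interval $[t',t'']$. Let $g=g[U,D,s]$. There is a step $h>0$ such that, for every continuous $b$, some sample-and-hold law with step $h$ and $\|\tau\|\le U$ guarantees
\[
\|M(r(t)-r(t'))\|\le g\,(t-t')+\eta\qquad\forall t\in[t',t'']
\]
whenever $b$ has accuracy $s$ for the plant's inertia $M$.
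\end{lemma}
\begin{proof}
Let $\cM_b\subseteq\cM$ consist of the matrices for which $b$ has accuracy $s$. If it is empty, apply $\tau=0$. Otherwise put $A\triangleq(U+D)/k_1$. For $M\in\cM_b$, unit $\xi$, $\|\tau\|\le U$ and $\|a\|\le A$, define
\[
f_{M,\xi}(\tau,a)\triangleq\xi^\top Ma-g-\frac1c\big(\|Ma-\tau\|-D\big)_+.
\]
This is concave in $a$. It is bounded in absolute value by a constant $C$ and is $C$-Lipschitz in $(M,\xi)$, where $C$ does not depend on $b$. Let $\cT(v)\triangleq\{-Uv/\|v\|\}$ for $v\ne0$, and let $\cT(0)$ be the closed ball of radius $U$.

\textit{Step 1 (the ideal loop):} We claim that
\begin{equation}
a=b(v),\ \tau\in\cT(v)\ \Longrightarrow\ f_{M,\xi}(\tau,a)\le0. \label{ideal}
\end{equation}
Put $p\triangleq\|Ma\|$. The claim is clear if $p\le g$, which includes $v=0$ because $b(0)=0$. If $p>g$, then \eqref{angle} gives
\[
\|Ma-\tau\|\ge\psi(p)\triangleq\sqrt{p^2+2cUp+U^2}.
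\]
The function $\psi$ is convex, $\psi'(0)=c$, and $\psi(g)=D$ by \eqref{root}. Hence $\psi(p)\ge D+c(p-g)$, which proves \eqref{ideal}.

\textit{Step 2 (one input against all accelerations):} Let $\bar f$ be a finite nonnegative combination of functions $f_{M,\xi}$. We claim that some $\tau$ with $\|\tau\|\le U$ satisfies
\begin{equation}
\max_{\|a\|\le A}\bar f(\tau,a)\le0. \label{hedge}
\end{equation}
Fix $M_0\in\cM_b$. On the product of the balls $\|v\|\le k_2A/(1-s)$, $\|\tau\|\le U$ and $\|a\|\le A$, send $(v,\tau,a)$ to
\[
\{v-M_0b(v)+M_0a\}\times\cT(v)\times\operatorname*{arg\,max}_{\|a'\|\le A}\bar f(\tau,a').
\]
The first component has norm at most $s\|v\|+k_2A$, so the product is mapped into itself. The graph is closed and the values are nonempty and convex. At a fixed point, $a=b(v)$, $\tau\in\cT(v)$, and $a$ maximizes $\bar f(\tau,\cdot)$. Thus \eqref{ideal} gives \eqref{hedge}.

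\textit{Step 3 (the sampled law):} For $\varrho>0$, choose a maximal $\varrho$-separated set of pairs $(M,\xi)$ with $M\in\cM_b$ and $\|\xi\|=1$. Call the associated functions $f_i$. Since $\cM$ is compact, their number is at most some $P$ that depends on $\varrho$ but not on $b$.

Start with scores $R_i=0$. At step $j$, apply an input $\tau_j$ satisfying \eqref{hedge} for $\bar f=\sum_i(R_i)_+f_i$. Let $a_j$ be the mean of $\dot r$ over the step, and add $hf_i(\tau_j,a_j)$ to $R_i$. The true inertia $M$ satisfies $\|Ma_j-\tau_j\|\le D$, so $\|a_j\|\le A$. By \eqref{hedge} and $(R+x)_+^2\le(R_++x)^2$, each step increases $\sum_i(R_i)_+^2$ by at most $PC^2h^2$. Therefore $R_i\le C\sqrt{Ph(t''-t')}$ at every sampling time.

For the true $M$ and every unit $\xi$, the penalty in $f_{M,\xi}(\tau_j,a_j)$ vanishes. Compare this function with an $f_i$ whose pair lies within $\varrho$ of $(M,\xi)$, and sum over the steps. At every sampling time $t$,
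\begin{multline*}
\xi^\top M(r(t)-r(t'))-g\,(t-t')\\
\le C\varrho(t''-t')+C\sqrt{Ph(t''-t')}.
\end{multline*}
Between samples, $Mr$ moves by at most $(U+D)h$. It remains to choose first $\varrho$ and then $h$ small.
\end{proof}

\subsection{Two Indistinguishable Plants}
Let $n\ge2$ and $0\le s\le s_0$. Define
\begin{equation}
M_\pm\triangleq\bar k\operatorname{diag}\left(\begin{bmatrix}1-s^2&\pm sc\\ \pm sc&1+s^2\end{bmatrix},I_{n-2}\right). \label{mirror}
\end{equation}
The leading block is the identity plus $s$ times a reflection. Hence $\|M_\pm/\bar k-I\|=s$ and $M_\pm\in\cM$.

\begin{lemma}\label{lem:mirror}
Let $0<U\le D$ and $g=g[U,D,s]$. For every $\tau$ with $\|\tau\|\le U$ there is $a\in\R^n$ with first component $g/(c\bar k)$ such that $\|M_+a-\tau\|\le D$ and $\|M_-a-\tau\|\le D$.
\end{lemma}
\begin{proof}
Write $\tau=(-x,\tau_2,\dots,\tau_n)^\top$. For $\theta\in[0,1]$, take
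\[
a=\frac1{c\bar k}\Big(g,\ \frac{c\theta\tau_2}{2},\ 0,\dots,0\Big)^\top.
\]
Expanding the square gives
\begin{align*}
\|M_\pm a-\tau\|^2={}&\|\tau\|^2+g^2+2cgx\\
&+\Big[\frac{1+3s^2}{4}\theta^2-(1+s^2)\theta\Big]\tau_2^2\\
&\pm s\tau_2\big[cx\theta-2g(1-\theta)\big].
\end{align*}
The coefficient of $\tau_2^2$ in the second line is at most $-3\theta/4$. By \eqref{root}, it suffices to find $\theta$ with $Q(\theta)\le2cg(U-x)$, where
\[
Q(\theta)\triangleq-\tfrac34\theta\tau_2^2+s|\tau_2|\,\big|cx\theta-2g(1-\theta)\big|.
\]
Note that $|x|\le U$. There are three cases.
\begin{itemize}
\item If $x\ge0$, choose $\theta$ with $cx\theta=2g(1-\theta)$. Then $Q\le0$.
\item If $x<0$ and $|\tau_2|\le2c|x|$, choose $\theta=0$. Then $Q\le4cg|x|\le2cg(U-x)$.
\item If $x<0$ and $|\tau_2|>2c|x|$, choose $\theta=1$. Then $Q\le-\frac34\tau_2^2+\frac12\tau_2^2\le0$.\qedhere
\end{itemize}
\end{proof}

The next lemma turns such pointwise responses into closed-loop paths.

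\begin{lemma}\label{lem:steer}
Let $\Gamma\subset[t',t'']\times\R^n\times\R^n$ be compact, with convex sections $\Gamma(t)$. Suppose that for every $t$ and every $\|\tau\|\le U(t)$ some $a$ satisfies $(\tau,a)\in\Gamma(t)$. Then, for every controller, every Lipschitz history on $[0,t']$ has a Lipschitz continuation with $(\cC[r](t),\dot r(t))\in\Gamma(t)$ almost everywhere on $[t',t'']$.
\end{lemma}
\begin{proof}
By subdividing, we may assume that $[t',t'']$ lies in one interval of the partition in Definition~\ref{def:ctrl}. Let $A$ bound $\|a\|$ on $\Gamma$. The $A$-Lipschitz continuations, held constant after $t''$, form a convex set $X$ that is compact in the uniform norm. Send $r\in X$ to the set of $\tilde r\in X$ with $(\cC[r](t),\dot{\tilde r}(t))\in\Gamma(t)$ almost everywhere on $[t',t'']$. This set is convex. It is nonempty because the admissible $a$ of least norm is a Borel function of $(t,\tau)$.

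Uniform convergence in $X$ implies weak $L^2$ convergence of the derivatives and of the inputs. The $L^2$ pairs with values in $\Gamma(t)$ form a closed convex set, which is therefore weakly closed. So the correspondence has closed graph, and any fixed point is the required continuation.
\end{proof}

\subsection{The Minimax Value}
\begin{theorem}\label{thm:exact}
Consider \eqref{core} and the controllers of Definition~\ref{def:ctrl}.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a controller all of whose trajectories satisfy $\|Mr(t)\|\le L(t)+\eta$ on $[0,T]$.
\item[(ii)] Let $n\ge2$ and $0\le t_0\le t_1\le t\le T$, with $U\le D$ on $(t_0,t_1)$. Every controller has a trajectory with
\begin{equation}
\|Mr(t)\|\ge\int_{t_0}^{t_1}g+\int_{t_1}^t(D-U). \label{lower}
\end{equation}
\item[(iii)] Let $n\ge2$. Suppose that $U\le D$ on finitely many disjoint closed intervals and $U\ge D$ elsewhere, and that $L$ vanishes at some time between any two consecutive intervals. Then
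\[
J(t)=L(t)\qquad\forall t\in[0,T].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Divide $[0,T]$ into $m$ equal cells $[T_{j-1},T_j]$. Let $U_j$ be the minimum of $U$ and $D_j$ the maximum of $D$ on cell $j$. Starting from $s_0$, put
\[
s_j\triangleq\min\Big\{s_{j-1},\frac{D_j}{U_j}+\frac1m\Big\},\qquad g_j\triangleq g[U_j,D_j,s_j].
\]
The controller starts with the inverse model $v/\bar k$. We arrange that it holds a model of accuracy $s_j$ at time $T_j$, and that on cell $j$
\begin{equation}
\|Mr(t)\|\le\big(\|Mr(T_{j-1})\|+g_j(t-T_{j-1})\big)_++\frac1{m^2}. \label{cell}
\end{equation}

If $U_j\le D_j$, then $s_j=s_{j-1}$, and Lemma~\ref{lem:deficit} gives \eqref{cell}.

Let $U_j>D_j$. If $s_j<s_{j-1}$, use Lemma~\ref{lem:probe} on a short interval $[T_{j-1},t']$ to replace the model. Otherwise put $t'=T_{j-1}$. This stage moves $Mr$ by at most $(U_j+D_j)(t'-T_{j-1})$. From $t'$ on, run \eqref{ctrl} with the constants $U_j,D_j$ and $z(t')=r(t')$. Apply Lemma~\ref{lem:play}(b) with $\ell=0$, a margin $0<\eta'<U_j-D_j$, and
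\[
B(t)=\big(\|Mr(t')\|+(g_j+\eta')(t-t')\big)_+.
\]
The admissible $\gamma$ depends neither on $M$ nor on $r(t')$. Taking $t'-T_{j-1}$ and $\eta'$ small gives \eqref{cell}.

All switching and sampling times are fixed in advance, and \eqref{ctrl} depends continuously on the path. Hence we have defined a controller. Let $L_m$ be given by \eqref{L} with the step function $(g_j)$ in place of $g$. On cell $j$ we have $L_m(t)=(L_m(T_{j-1})+g_j(t-T_{j-1}))_+$. Induction on \eqref{cell} then gives $\|Mr\|\le L_m+1/m$. By uniform continuity, the step functions converge uniformly to $g$ as $m\to\infty$. So $L_m\to L$ uniformly.

(ii) Put $s=s(t_0)$ in \eqref{mirror}. By \eqref{s}, $s(\cdot)$ is constant on $[t_0,t_1]$. We apply Lemma~\ref{lem:steer} three times. Each time, $\Gamma$ is defined by $\|\tau\|\le U$ and the conditions stated below.

\textit{Step 1 (before the deficit):} On $[0,t_0]$ require $a=\tau/\bar k$. Then $\|M_\pm a-\tau\|\le sU\le D$ by \eqref{s}. The path is therefore consistent with both plants.

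\textit{Step 2 (during the deficit):} Let $r_1$ be the first component of $r$, and choose $\iota\in\{-1,1\}$ with $\iota r_1(t_0)\ge0$. On $[t_0,t_1]$ require
\[
\|M_+a-\tau\|\le D,\quad\|M_-a-\tau\|\le D,\quad\iota c\bar k a_1=g.
\]
Such an $a$ is found by applying Lemma~\ref{lem:mirror} to $\iota\tau$ and multiplying the result by $\iota$. The path stays consistent with both plants, and $c\bar k|r_1(t_1)|\ge\int_{t_0}^{t_1}g$. The unit vectors $\xi_\pm=(c,\pm s,0,\dots,0)^\top$ satisfy
\[
\xi_+^\top M_+r+\xi_-^\top M_-r=2c\bar kr_1.
\]
Hence one of the two matrices, call it $M$, has $\|Mr(t_1)\|\ge\int_{t_0}^{t_1}g$.

\textit{Step 3 (after the deficit):} Choose a unit $\xi$ with $\xi^\top Mr(t_1)=\|Mr(t_1)\|$. On $[t_1,T]$ require $Ma=\tau+D\xi$. Then $(M,r)$ is a trajectory, and $\xi^\top M\dot r\ge D-U$ on $[t_1,T]$. This proves \eqref{lower}.

(iii) Let $t_0$ be the last zero of $L$ in $[0,t]$. Since $L(t)=\int_0^tg-\min_{t'\le t}\int_0^{t'}g$, we have $L(t)=\int_{t_0}^tg$. If $t_0=t$, then (i) suffices. Otherwise $L>0$ on $(t_0,t]$. As $g$ has the sign of $D-U$, this interval begins in one of the deficit intervals, and by hypothesis it meets no later one. So there is $t_1\in[t_0,t]$ with $U\le D$ on $(t_0,t_1)$ and $U\ge D$ on $(t_1,t)$. The right side of \eqref{lower} is then $L(t)$, and (i) gives the reverse inequality.
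\end{proof}

\begin{remark}\label{rem:known}
If the controller knows $M$, the value is $\max_{t_0\le t}\int_{t_0}^t(D-U)$. The upper bound is the proof of (i) with $b=M^{-1}$ and all $s_j=0$. The lower bound is Step 3 of (ii), started at a maximizing $t_0$.
\end{remark}

\begin{remark}
Under the hypotheses of (iii), formula \eqref{s} accounts for all the benefit of earlier learning. The rate $g$ depends on the past only through the largest ratio $U/D$ reached so far, however long that ratio lasted. The benefit is zero until this ratio exceeds $1/s_0$. If $k_1<k_2$, no finite ratio removes the cost.
\end{remark}

\begin{coro}\label{cor:recovery}
(\textit{Recovery after one deficit}) In \eqref{core} let $n\ge2$, $U\le D$ on $[t_0,t_1]$, and $U\ge D$ elsewhere. Put $s=s(t_0)$. Then every positive tolerance on $\|r(T)\|$ can be guaranteed by some controller if and only if
\begin{equation}
\int_{t_1}^T(U-D)\ge\int_{t_0}^{t_1}\chi\,(D-U), \label{rec}
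\end{equation}
where
\begin{equation}
\chi\triangleq\frac{D+U}{\sqrt{D^2-s^2U^2}+cU}. \label{chi}
\end{equation}
If $k_1<k_2$, then $1<\chi\le1/c\le K$, and $\chi\to1/c$ as $U/D\to1$. For known $M$ the condition is \eqref{rec} with $\chi=1$.
\end{coro}
\begin{proof}
Since $k_1\|r\|\le\|Mr\|\le k_2\|r\|$, all tolerances can be guaranteed exactly when $J(T)=0$. On $[t_0,t_1]$ we have $g=\chi(D-U)$, so $L(T)=0$ is equivalent to \eqref{rec}. If $k_1<k_2$, then $s>0$ and $cD\le\sqrt{D^2-s^2U^2}<D$, which gives the bounds on $\chi$. The last statement follows from Remark~\ref{rem:known}.
\end{proof}

\begin{coro}\label{cor:sharp}
(\textit{The constant $K$ is optimal}) Let $n\ge2$ and $1\le K'<K$. There are data that satisfy the hypotheses of Theorem~\ref{thm:el} with $K'$ in place of $K$ in \eqref{FB}, and for which the following hold.
\begin{enumerate}
\item[(a)] No controller of Definition~\ref{def:ctrl} guarantees \eqref{state} for all plants $M\ddot q=\tau+d$ with $M\in\cM$ and $\|d\|\le\bar d$.
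\item[(b)] For each of these plants, a controller that knows $M$ guarantees \eqref{state} and \eqref{input}.
\end{enumerate}
\end{coro}
\begin{proof}
Let $q_d$, $\alpha$, $k_v$, $k_g$, $k_{f_1}$, $k_{f_2}$ and the initial state be zero, so that $\Psi=\bar d>0$. Choose a positive, Lipschitz, eventually constant $U$ with $U<\bar d$ on $[0,t_1)$ and $U>\bar d$ after $t_1$. Put $\Delta\triangleq\int_0^{t_1}(\bar d-U)$, and form $g$ and $L$ with the load bound $\bar d$. Here $s(0)=s_0$. By \eqref{chi}, a sufficiently shallow deficit has $\int_0^{t_1}g>K'\Delta$. Choose $T$ with $\int_{t_1}^T(U-\bar d)=K'\Delta$. Then $L(T)>0$.

In condition F take $D=\bar d+\eta$, and let $Z,B$ be the least solutions from Remark~\ref{rem:check}, with $K'$ in place of $K$. Set
\[
\phi_{\dot e}=\phi_r=B/k_1+\eta,\qquad\phi_e(t)=1+\int_0^t\phi_r.
\]
For small $\eta$, the function $B$ is bounded and all the hypotheses hold. The choice of $T$ gives $B(T)=O(\eta)$. Hence $k_2\phi_{\dot e}(T)<L(T)$ for small $\eta$, and Theorem~\ref{thm:exact}(ii) proves (a).

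If $M$ is known, apply \eqref{ctrl} to $p=Mr$. This variable obeys $\dot p=\tau+d$, which has identity inertia and Kantorovich constant $1\le K'$. Lemma~\ref{lem:play}(b), with a small enough margin, gives $\|p\|<B+k_1\eta$. Thus $\|r\|<\phi_r$, and Lemma~\ref{lem:conv} proves (b).
\end{proof}

\begin{remark}\label{rem:radial}
Let $n\ge2$ and $k_1<k_2$. Consider any radial law $\tau=-\rho r/\|r\|$, where $\rho\in[0,U]$ may depend on the history and on $M$. Let $U<D$ be constant on $[0,t_1]$, and let $M=\operatorname{diag}(k_1,k_2,\dots,k_2)$. Until a time $t'$, move $r$ along the first axis at speed $(D-U)/k_1$. This needs $\|w\|=D-U+\rho\le D$. Then move it to the second axis along the ellipse $r^\top Mr=\text{const}$, with $\|M\dot r\|\le\sqrt{D^2-U^2}$. There $\tau^\top M\dot r=0$, so again $\|w\|\le D$. The final momentum is $\sqrt{k_2/k_1}\,(D-U)t'$.

The second stage can be done in time $O(\sqrt{D-U})$, so we may let $t'\to t_1$ as $U\uparrow D$. By Step 3 in the proof of Theorem~\ref{thm:exact}(ii), radial laws therefore need a surplus of at least $\sqrt{k_2/k_1}-o(1)$ times the deficit. This factor exceeds the factor $K$ that \eqref{ctrl} guarantees, and their ratio tends to $2$ as $k_2/k_1\to\infty$.
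\end{remark}

\section{Numerical Illustration}
Take $k_2/k_1=9$, so that $s_0=4/5$ and $K=5/3$. Table~\ref{tab} lists the spare impulse needed per unit of missing impulse in \eqref{core}. The entries are evaluations of the formulas above; no experiments were performed. For example, suppose the drive delivers $75\%$ of the load bound for one second and $125\%$ at other times, with ramps of negligible length. Recovery takes $1$\,s if the inertia is known and $1.4$\,s under the best adaptation.

\begin{table}[t]
\centering
\caption{Ratio of required surplus to deficit for $k_2/k_1=9$.}
\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
$U/D$ during the deficit & $0.25$ & $0.75$ & $0.99$\\
\midrule
Known inertia & $1.00$ & $1.00$ & $1.00$\\
Unknown, earlier peak $U/D=2$ & $1.03$ & $1.11$ & $1.15$\\
Unknown, earlier peak $U/D\le1.25$ & $1.11$ & $1.40$ & $1.65$\\
Guarantee for \eqref{ctrl} as $\gamma\to0$ & $1.67$ & $1.67$ & $1.67$\\
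\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Prescribed state envelopes can be kept through torque deficits by a simple saturated controller, under an integral condition that is checked offline. With two or more degrees of freedom, an unknown inertia makes the required surplus larger than the deficit, and the worst ratio is the Kantorovich constant. For constant inertia and an isolated deficit, \eqref{chi} gives the exact ratio at every depth and after any earlier opportunity to learn.

Condition F is only sufficient for configuration-dependent inertia. Both controllers use exact measurements, and the one in Theorem~\ref{thm:exact}(i) solves a fixed-point problem at each sample, so it serves to establish the limit and is not proposed for implementation. When a deficit begins before the previous one is repaid, parts (i) and (ii) of Theorem~\ref{thm:exact} remain valid but need not agree. The exact value in that case is left open.

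\end{document}
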